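# Sequential Truncation Does Not Inherit Singular Value Gaps: Sharp Bounds for Randomized ST-HOSVD with Adaptive Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized T-HOSVD with power iterations converges geometrically when the unfoldings of the input tensor have singular value gaps. Che, Wei, Wu and Yan proved such a bound for their algorithm with adaptive shifts, and noted that they could not extend it to the sequentially truncated version (ST-HOSVD). We show that the geometric rate fails for ST-HOSVD, and we determine the rate that replaces it. Suppose that the tensor has order $d\ge3$ and that every unfolding satisfies $\sigma_{r+1}^2\le\rho\,\sigma_r^2$, with $d\rho\le 1/2$. Let the oversampling lie between $r+1$ and $2r$, and let $r$ exceed a threshold polynomial in $d$, $q$ and $1/\rho$. After $q$ iterations from a Gaussian start, the worst-case relative excess of the expected squared error over the deterministic bound is, up to absolute constants,
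$$(d\rho)^{2q/(2q+1)}-d\rho .$$
For T-HOSVD it is at most $8\rho^{2q}$. The lower bound holds for every processing order, for all shifts in the admissible range, and when the final truncation is delayed. Under the same assumptions, block Krylov iteration on the truncated unfoldings cannot improve the exponent of $\rho$ as $\rho\to0$, and its worst-case excess decays at best polynomially in $q$.

## 1. Introduction

The Tucker format represents a $d$-way array by a small core and $d$ factor matrices. It is usually computed by one of two direct methods. The truncated higher-order singular value decomposition (T-HOSVD) [5] obtains each factor from an unfolding of the input. Its sequential version, ST-HOSVD [18], compresses the tensor after each factor, so later factors are cheaper to compute. Both methods have squared error at most $D$, the sum of the squared discarded singular values of the $d$ unfoldings. This is within a factor $d$ of optimal, and Fahrbach and Ghadiri [8] showed that the factor is tight.

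For large tensors, each SVD is replaced by a randomized one [11]. Minster, Saibaba and Kilmer [12] analyzed the resulting methods without power iterations and obtained the same bound for both. For a single matrix, power iterations reduce the excess error geometrically when there is a singular value gap (see [10, 16, 17]). Gap-independent analyses and sharp matrix bounds can be found in [7, 13, 17, 19], and lower bounds on the number of matrix-vector products in [1, 20]. Block Krylov iteration was applied to Tucker approximation in [15]. Dong, Yu, Qi and Cai [6, Theorem 5] state a bound with a geometric gap factor for an ST-HOSVD based on two-sided sketches. That statement does not specify whose gap is meant, and their algorithm is not among those studied here.

Che, Wei, Wu and Yan [2] combined both tensor methods with the dynamic shifts of Feng, Yu, Xie and Tang [9]. Their bound for T-HOSVD [2, Theorem 4.1] improves geometrically with the number $q$ of iterations. Their bound for ST-HOSVD [2, Theorem 4.3], which is the faster method in their experiments, does not improve with $q$ at all. They identify the obstacle in [2, Remarks 4.4 and 4.20]: they cannot compare the gaps of the truncated unfoldings with those of the input.

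**Our works.** We show that this obstacle is real and measure it. Let $\rho$ bound the ratio $\sigma_{r+1}^2/\sigma_r^2$ in all unfoldings of the input, and put $x=d\rho$. Call $\mathbb E\|\mathcal A-\widehat{\mathcal A}\|^2/D-1$ the *excess*. Assume that $d\ge3$, $x\le1/2$, the oversampling is between $r+1$ and $2r$, and $r$ is at least a polynomial in $d,q,1/\rho$. With Gaussian sketches and absolute constants, we prove the following.

| Method | Worst-case excess |
|---|---|
| Shifted randomized T-HOSVD of [2] | at most $8\rho^{2q}$ |
| Shifted randomized ST-HOSVD of [2] | of exact order $x^{2q/(2q+1)}-x$ |
| Any sequential method with admissible shifts | at least $c\,(x^{2q/(2q+1)}-x)$ |
| Any sequential block Krylov method | at least $c\min\{x,1/q\}/q^{2}$, and at least $c\,x^{2q/(2q+1)}$ if $x\le4^{-(2q+1)}$ |

Thus the exponent of the gap drops from $2q$ to $2q/(2q+1)$. For the value $q=1$ recommended in [2], $\rho^2$ becomes $\rho^{2/3}$. To our knowledge, this is the first separation between the convergence rates of randomized T-HOSVD and ST-HOSVD.

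The reason is that one piece of discarded energy can support the gaps of all later modes at once. Our example places such a piece in every mode, so that no processing order avoids the loss. The upper bound shows that lost gaps can always be paid for by the error already committed. It also needs a new property of the shift rule of [2, 9]: the rule keeps directions with very small singular values out of the computed subspace.

Several ingredients are borrowed. The test vectors in the upper bound are those of [10, 11, 16], and splitting the spectrum at a threshold follows [13]. The vectors extracted in [2] are the "projected SVD" vectors studied by Nakatsukasa and Tang [14], with a shift. Sparse tensors with diagonal Gram matrices were used for lower bounds in [8]. Repeated Chebyshev nodes were used against block Krylov methods in [1].

### 1.1. Organization

Section 2 fixes the notation and states the problem. Section 3 describes the algorithms. Section 4 states the main theorems and proves the upper bounds. Section 5 constructs the worst-case tensors and proves the lower bounds. Section 6 concludes.

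## 2. Preliminary

Tensors are denoted by calligraphic letters. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $e_i$ for a coordinate vector. The symbol $\preceq$ is the Loewner order. The letters $c$ and $C$ denote positive absolute constants. All arithmetic is exact.

### 2.1. Overview of Tucker decomposition

Let $\mathcal A\in\mathbb R^{n_1\times\dots\times n_d}$, with mode-$k$ unfolding $A_{(k)}$ and mode-$k$ product $\times_k$. The target Tucker-rank is $(r,\dots,r)$. Put
$$\Delta_k^2=\sum_{i>r}\sigma_i(A_{(k)})^2,\qquad D=\sum_{k=1}^d\Delta_k^2 .$$
Let $P_1,\dots,P_d$ be orthogonal projectors, and let $B_k$ be the mode-$k$ unfolding of $\mathcal A\times_1P_1\cdots\times_{k-1}P_{k-1}$. By [18, Theorem 5.1],
$$\|\mathcal A-\mathcal A\times_1P_1\cdots\times_dP_d\|^2=\sum_{k=1}^d\|(I-P_k)B_k\|^2\le\sum_{k=1}^d\|(I-P_k)A_{(k)}\|^2. \tag{2.1}$$

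### 2.2. The problem

We call $\mathcal A$ *$\rho$-gapped* if $\sigma_{r+1}(A_{(k)})^2\le\rho\,\sigma_r(A_{(k)})^2$ for every $k$.

**Problem 1.** How large can the excess of randomized ST-HOSVD with $q$ shifted power iterations be on $\rho$-gapped tensors?

Throughout, $q\ge1$, the oversampling parameter is $s\ge1$, and
$$l=r+s\le\min_k n_k,\qquad p=2q+1,\qquad x=d\rho .$$

## 3. The algorithms

### 3.1. Shifted randomized T-HOSVD and ST-HOSVD

Both algorithms of [2] use the following step.

**Algorithm 3.1** (one mode). The input is a matrix $B$. Write $M=BB^\top$.

1. Draw a standard Gaussian $\Omega$ with $l$ columns. Let $Q_0$ be the left factor of a thin SVD of $B\Omega$, and set $\alpha_0=0$.
2. For $t=1,\dots,q$, compute a thin SVD of $(M-\alpha_{t-1}I)Q_{t-1}$. Let $Q_t$ be its left factor and $\theta_t$ its smallest singular value. Set $\alpha_t=\max\{\alpha_{t-1},(\theta_t+\alpha_{t-1})/2\}$.
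3. Return the matrix $U$ formed by the first $r$ columns of $Q_q$.

*Shifted T-HOSVD* [2, Algorithm 2] obtains $U_k$ from $B=A_{(k)}$. *Shifted ST-HOSVD* [2, Algorithm 3] obtains $U_k$ from the mode-$k$ unfolding of $\mathcal A\times_1U_1^\top\cdots\times_{k-1}U_{k-1}^\top$. Both use independent sketches and return $\widehat{\mathcal A}=\mathcal A\times_1U_1U_1^\top\cdots\times_dU_dU_d^\top$.

### 3.2. Two classes of sequential methods

The lower bounds apply to a much wider family.

**Definition 3.2.** A *sequential Krylov method* starts from $\mathcal G=\mathcal A$ and performs $d$ stages. In each stage it does the following.

1. It selects a mode $k$ not yet processed and sets $B=G_{(k)}$, $M=BB^\top$.
2. It draws a new standard Gaussian $\Omega$ with $l$ columns.
3. It selects an orthonormal $Y_k$ whose range lies in that of $[B\Omega,MB\Omega,\dots,M^qB\Omega]$, and replaces $\mathcal G$ by $\mathcal G\times_kY_k^\top$.

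It returns any tensor $\widehat{\mathcal A}$ of Tucker-rank at most $(r,\dots,r)$ whose mode-$k$ fibers lie in $\operatorname{range}(Y_k)$ for all $k$.

It is a *sequential shifted method* if, in every stage, $\operatorname{range}(Y_k)$ lies in the range of $\prod_t(M-\alpha_tI)B\Omega$. The product has at most $q$ factors, and the shifts are *admissible*, meaning $0\le\alpha_t\le\sigma_l(B)^2/2$.

All selections may depend on $\mathcal A$ and on the matrices drawn so far. In a stage with $\operatorname{rank}(B)<l$, we also allow any $Y_k$ with at most $l$ columns.

The admissible range is the one imposed in [2, 9]. The shifted class contains shifted ST-HOSVD and its unshifted version. It also contains [2, Algorithm 4] with $q_{\max}\le q$, and the algorithm of [2, Appendix B], which keeps $l$ columns per mode and truncates at the end. The Krylov class allows arbitrary shifts and Chebyshev filters, and it may keep the entire Krylov space.

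## 4. Theoretical analysis

Define
$$\Psi_q(x)=x^{2q/(2q+1)}-x,\qquad \Phi_q(x)=\min\Big\{x,\frac1p\Big\}\sinh^2\!\Big(\frac1{2p}\log\Big(2+\frac1{px}\Big)\Big).$$

**Theorem 4.1** (proved in Section 4.3). *Let $d\ge2$, $s\ge r+1$ and $0<x\le1/2$, and let $\mathcal A$ be $\rho$-gapped.*

*(a) Shifted T-HOSVD satisfies $\mathbb E\|\mathcal A-\widehat{\mathcal A}\|^2\le(1+8\rho^{2q})D$.*

*(b) Shifted ST-HOSVD satisfies $\mathbb E\|\mathcal A-\widehat{\mathcal A}\|^2\le(1+C\Psi_q(x))D$.*

*Both bounds also hold when all shifts are set to zero.*

**Theorem 4.2** (proved in Section 5). *Let $d\ge3$ and $0<x\le1/2$. There is a threshold $r_0$, bounded by a polynomial in $d,q,1/\rho$, such that the following hold for all $r\ge r_0$ and $r<l\le3r$.*

*(a) There is a $\rho$-gapped tensor on which every sequential shifted method satisfies*
$$\mathbb E\|\mathcal A-\widehat{\mathcal A}\|^2\ge(1+c\Psi_q(x))D.$$

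*(b) There is a $\rho$-gapped tensor on which every sequential Krylov method satisfies*
$$\mathbb E\|\mathcal A-\widehat{\mathcal A}\|^2\ge(1+c\Phi_q(x))D.$$

*The same inequalities hold, without the expectation, with probability at least $9/10$. On both tensors $D>0$, and exact T-HOSVD and exact ST-HOSVD, in any order, have squared error $D$.*

Together these theorems solve Problem 1 in the following range.

**Corollary 4.3.** *Let $d\ge3$, $0<d\rho\le1/2$, $r\ge r_0$ and $r+1\le s\le2r$. The supremum of the excess of shifted ST-HOSVD over $\rho$-gapped tensors of all sizes lies between $c\Psi_q(d\rho)$ and $C\Psi_q(d\rho)$. The same is true without shifts.*

**Remark 4.4.** The function $\Psi_q(x)$ has order $x^{2q/(2q+1)}$ for $q\le\log(1/x)$, and order $x\log(1/x)/q$ for larger $q$. So ST-HOSVD does approach the deterministic bound as $q\to\infty$, which addresses [2, Remark 4.4] for $x\le1/2$ and $s\ge r+1$. However, as $\varepsilon\to0$, guaranteeing excess $\varepsilon$ for all ranks takes on the order of $x\log(1/x)/\varepsilon$ iterations. For T-HOSVD, $\log(8/\varepsilon)/(2\log(1/\rho))$ iterations suffice.

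**Remark 4.5.** Since $\sinh y\ge y$, we always have $\Phi_q(x)\ge\min\{x,1/p\}/(9p^2)$. If $x\le4^{-p}$, then $p^{1/p}\le3^{1/3}$ gives $\Phi_q(x)\ge x^{2q/(2q+1)}/15$. In that range, and under the assumptions of Corollary 4.3, shifted ST-HOSVD is optimal among sequential Krylov methods up to an absolute constant. We do not claim that $\Phi_q$ is sharp for larger $q$.

### 4.1. Basic lemmas

We use two standard facts about an $m\times n$ standard Gaussian matrix $G$.

* **(G1)** If $n-m\ge2$, then $\mathbb E(GG^\top)^{-1}=I/(n-m-1)$. This is the mean of an inverse Wishart matrix (see [11, Appendix A]).
* **(G2)** Each of the events $\|G\|_2>\sqrt m+\sqrt n+t$ and, for $m\ge n$, $\sigma_n(G)<\sqrt m-\sqrt n-t$ has probability at most $e^{-t^2/2}$ [3, Theorem II.13].

**Lemma 4.6.** *If $G$ is $l\times l$ standard Gaussian and $z>0$, then*
$$\mathbb E\operatorname{tr}\big[z(zI+GG^\top)^{-1}\big]\le4\,l^{2/3}z^{1/3}.$$

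*Proof.* For $z\ge l$, use the trivial bound $l$.

Let $z\le l^{-2}$. The reciprocal of the $i$-th diagonal entry of $(zI+GG^\top)^{-1}$ equals $\min_{v_i=1}(z\|v\|^2+\|G^\top v\|^2)$. This is at least $z+\chi^2$, where $\chi$ is the distance of row $i$ from the span of the other rows. Since $\chi$ is the modulus of a standard normal variable, $\mathbb E[z/(z+\chi^2)]\le\sqrt{\pi z/2}$. The expected trace is therefore at most $\sqrt{\pi/2}\,(l^2z)^{1/2}\le4(l^2z)^{1/3}$.

Let $l^{-2}\le z\le l$, and put $m=1+\lceil\sqrt{zl}\,\rceil$. If $m<l$, delete $m$ rows of $G$. Interlacing and (G1) bound the expected trace by $m+z(l-m)/(m-1)\le2+2\sqrt{zl}$. This bound is trivial if $m\ge l$. In the present range it is at most $4l^{2/3}z^{1/3}$. ∎

For the rest of Sections 4.1 and 4.2, Algorithm 3.1 is applied to a fixed $B$. After an orthogonal change of basis,
$$M=\operatorname{diag}(\mu_1\ge\mu_2\ge\cdots),\qquad B\Omega=M^{1/2}G,$$
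where $G$ is standard Gaussian. Put $\tau=\mu_{r+1}$ and $\Delta^2=\sum_{a>r}\mu_a$.

If $\operatorname{rank}(B)<l$, then almost surely all shifts vanish, the range of each $Q_t$ contains that of $B$, and $U$ is optimal. The error bounds below are then trivial, so we assume $\mu_l>0$.

The top $l\times l$ block of $G$ is almost surely invertible. By induction,
$$0\le\alpha_t\le\mu_l/2,\qquad\operatorname{range}(Q_t)=\operatorname{range}\big(\varphi_t(M)M^{1/2}G\big),\qquad\varphi_t(\mu)=\prod_{j<t}(\mu-\alpha_j). \tag{4.1}$$
Indeed, if the earlier shifts are at most $\mu_l/2$, then $\varphi_t(\mu_i)>0$ for $i\le l$. Hence $0<\theta_t\le\sigma_l(M-\alpha_{t-1}I)=\mu_l-\alpha_{t-1}$, as in [9].

The next lemma is specific to the shift rule. Let $E_\mu$ be the spectral projector of $M$ for the interval $[0,\mu]$.

**Lemma 4.7.** *For all $t\ge1$ and $\mu>0$,*
$$\alpha_{t-1}\le\alpha_t\le\theta_t,\qquad\|E_\mu Q_t\|_2\le\frac{\mu}{\max\{\mu,\alpha_t\}} .$$

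*Proof.* For the first claim it suffices to show that $\theta_t\ge\alpha_{t-1}$, because $\alpha_t$ is then the mean of these two numbers. This is clear for $t=1$. Assume it for $t$, and put $\alpha=\alpha_{t-1}$ and $N=M-\alpha I$.

Every unit $u\in\operatorname{range}(Q_t)$ equals $Nv/\zeta$ for a unit $v\in\operatorname{range}(Q_{t-1})$, where $\zeta=\|Nv\|\ge\theta_t\ge\alpha$. For all real $\nu$,
$$\nu^2(\nu+\alpha)(\nu-\zeta)-\tfrac12\zeta(\zeta+\alpha)(\nu^2-\zeta^2)=(\nu-\zeta)^2\Big[\Big(\nu+\frac{\zeta+\alpha}2\Big)^2+\frac{\zeta^2-\alpha^2}4\Big]\ge0 .$$
Substitute $N$ for $\nu$ and take the quadratic form at $v$. The second term on the left vanishes, so $u^\top M^2u\ge(\zeta+\alpha)u^\top Mu\ge2\alpha_tu^\top Mu$. This says that $\|(M-\alpha_tI)u\|\ge\alpha_t$. Hence $\theta_{t+1}\ge\alpha_t$.

The second claim is trivial for $t=0$. With $u,v$ as above, $\zeta\ge\alpha_t$, and induction gives
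$$\|E_\mu u\|\le\frac{\max\{\mu,\alpha_{t-1}\}}{\alpha_t}\|E_\mu v\|\le\frac{\mu}{\alpha_t}.$$
Also $\|E_\mu u\|\le1$. ∎

### 4.2. The error in one mode

Let $s\ge2$. We now use the notation of the last iteration:
$$\alpha=\alpha_{q-1},\qquad N=M-\alpha I,\qquad\nu_a=\mu_a-\alpha,\qquad\nu_+=\tau-\alpha .$$
By (4.1), $|\nu_a|\le\nu_+$ for $a>r$. The singular values $\zeta_1\ge\zeta_2\ge\cdots$ of $NQ_{q-1}$ therefore satisfy $\zeta_i\le\nu_i$ for $i\le r+1$. For $i\le r<a$, define
$$\kappa_i=\tau/\mu_i,\qquad\beta_a=(\nu_+-|\nu_a|)/\tau .$$
Both lie in $[0,1]$. For $0\le\alpha'\le\alpha$ we have
$$\frac{|\mu_a-\alpha'|}{\mu_i-\alpha'}\le\kappa_i\,\frac{|\mu_a-\alpha'|}{\tau-\alpha'}\le\kappa_i(1-\beta_a). \tag{4.2}$$
To see the last step, note that the middle fraction is at most $\mu_a/\tau$ if $\mu_a\ge\alpha'$, and at most $|\nu_a|/\nu_+$ otherwise. Both are at most $1-\beta_a$.

Let $G_1$ be the first $r$ rows of $G$ and $G_2$ the remaining rows. Put $H=G_2G_1^\dagger$, with rows indexed by $a>r$. By (4.1), $\operatorname{range}(Q_{q-1})$ contains the vectors $e_i+f_i$, $i\le r$, where $f_i$ is supported on the indices $a>r$ and
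$$f_i(a)=\frac{\varphi_{q-1}(\mu_a)\sqrt{\mu_a}}{\varphi_{q-1}(\mu_i)\sqrt{\mu_i}}\,H_{ai}.$$
Put $\xi_i=\sum_{a>r}\mu_aH_{ai}^2$. By (4.2) and (G1),
$$\mu_if_i(a)^2\le\big(\kappa_i(1-\beta_a)\big)^{2q-2}\mu_aH_{ai}^2,\qquad\mathbb E\sum_{i\le r}\xi_i=\frac r{s-1}\Delta^2 . \tag{4.3}$$
The first inequality holds for every outcome, so the dependence of the shifts on $G$ causes no difficulty. Finally, let
$$j(\Lambda)=\#\{i\le r:\mu_i<\Lambda\tau\}.$$

**Lemma 4.8.** *For every $\Lambda\ge2$,*
$$\mathbb E\|(I-UU^\top)B\|^2\le\Lambda\tau j(\Lambda)+\Big(1+\frac{8r}{s-1}\Lambda^{-2q}\Big)\Delta^2 .$$

*Proof.* We use a residual argument of Davis–Kahan type [4]. Let $\Pi=Q_{q-1}Q_{q-1}^\top$ and $P'=I-UU^\top$. Then $P'$ commutes with $N\Pi N$, and $\|P'N\Pi\|_2=\zeta_{r+1}\le\nu_+$.

Let $\mu_i\ge\Lambda\tau$. Since $(I-\Pi)(e_i+f_i)=0$,
$$(\nu_i^2I-N\Pi N)e_i=\nu_iN(I-\Pi)e_i=-\nu_i(Nf_i-N\Pi f_i).$$
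Applying $P'$ gives $(\nu_i^2-\nu_+^2)\|P'e_i\|\le2\nu_i\nu_+\|f_i\|$. As $\nu_+/\nu_i\le\kappa_i\le1/2$, we get $\|P'e_i\|\le\frac83\kappa_i\|f_i\|$. By (4.3), $\mu_i\|P'e_i\|^2\le8\Lambda^{-2q}\xi_i$.

In the sum $\|P'B\|^2=\sum_a\mu_a\|P'e_a\|^2$, the other indices up to $r$ contribute at most $\Lambda\tau j(\Lambda)$. The indices beyond $r$ contribute at most $\Delta^2$. Take expectations. ∎

Lemma 4.8 charges a constant multiple of $\tau$ for every direction without a gap. For large $q$ a smaller charge is needed.

**Lemma 4.9.** *Let $q\ge2$ and $1/(2q-2)\le\delta\le1/2$. Then*
$$\mathbb E\|(I-UU^\top)B\|^2\le13\,\delta\tau j(2)+\Big(1+\frac{9r}{s-1}\,\delta e^{-(2q-2)\delta}+\frac{4l}s\,e^{-q/6}\Big)\Delta^2 .$$

*Proof.* **Step 1: the computed singular values.** Let $P$ project onto the span of the vectors $e_i+f_i$, and put $\pi_a=\|Pe_a\|^2$. The Gram matrix of these vectors dominates $I$. Hence
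$$1-\pi_i\le\min\{1,\|f_i\|^2\},\qquad\pi_a\le\sum_{i\le r}f_i(a)^2,\qquad\sum_{a>r}\pi_a=\sum_{i\le r}(1-\pi_i).$$
Since $\zeta_i=\sigma_i(|N|Q_{q-1})\ge\lambda_i(Q_{q-1}^\top|N|Q_{q-1})$, Ky Fan's principle gives $\sum_{i\le r}\zeta_i\ge\operatorname{tr}(P|N|)$. Therefore
$$
\begin{aligned}
\sum_{i\le r}(\nu_i-\zeta_i)&\le\sum_{i\le r}(\mu_i-\tau)(1-\pi_i)+\tau\sum_{a>r}\beta_a\pi_a\\
&\le\sum_{i\le r}(\mu_i-\tau+\delta\tau)(1-\pi_i)+\tau\sum_{a:\,\beta_a>\delta}\beta_a\sum_{i\le r}f_i(a)^2 .
\end{aligned}
$$
Put $\delta'=\delta e^{-(2q-2)\delta}$. For $\delta\le y\le1$ we have $y(1-y)^{2q-2}\le\delta'$. We use this and (4.3) to bound the terms.

* If $\kappa_i>1-\delta$, then $\mu_i<2\tau$, and the $i$-th term of the first sum is at most $3\delta\tau$.
* Otherwise that term is at most $2(1-\kappa_i)\mu_i\|f_i\|^2\le2\delta'\xi_i$.
* The second sum, including the factor $\tau$, is at most $\delta'\sum_i\xi_i$.

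Thus
$$\sum_{i\le r}(\nu_i-\zeta_i)\le3\delta\tau j(2)+3\delta'\sum_{i\le r}\xi_i . \tag{4.4}$$

**Step 2: the computed vectors.** The columns of $U$ are $u_i=Nv_i/\zeta_i$, with $v_i$ a unit vector. Let $m_i$ be the squared norm of the part of $u_i$ on the indices with $\mu_a<\alpha$. Jensen's inequality gives $u_i^\top|N|u_i=v_i^\top|N|^3v_i/\zeta_i^2\ge\zeta_i$. Hence
$$\zeta_i-u_i^\top Nu_i\le2\alpha m_i\le2\alpha .$$
If $\zeta_i\ge2\alpha$, then $2\nu^3-3\zeta_i\nu^2+\zeta_i^3=(\nu-\zeta_i)^2(2\nu+\zeta_i)\ge0$ on the spectrum of $N$. Taking the quadratic form at $v_i$ gives $u_i^\top Nu_i\ge\zeta_i$.

Suppose that $\mu_i\ge2\tau$, so that $\nu_i\ge3\alpha$. Then either $\zeta_i\ge2\alpha$ or $\nu_i-\zeta_i\ge\alpha$. In both cases $\zeta_i-u_i^\top Nu_i\le2(\nu_i-\zeta_i)$. It follows that
$$\|(I-UU^\top)B\|^2-\Delta^2=\sum_{i\le r}(\nu_i-u_i^\top Nu_i)\le3\sum_{i\le r}(\nu_i-\zeta_i)+2\alpha\sum_{i\le r:\ \mu_i<2\tau}m_i . \tag{4.5}$$
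It remains to bound the last term, which vanishes if $\alpha=0$. Let $\alpha>0$ and $t_0=\lfloor q/2\rfloor$.

**Step 3: the case $\alpha_{t_0}\ge3\alpha/4$.** By Lemma 4.7,
$$u_i=\prod_{t=t_0}^{q-1}\frac{M-\alpha_tI}{\alpha_t}\,y\qquad\text{for some }y\in\operatorname{range}(Q_{t_0})\text{ with }\|y\|\le1 .$$
For $0\le\mu<\alpha$ and $t_0\le t<q$,
$$|\mu-\alpha_t|/\alpha_t\le\max\{1-\mu/\alpha,\ 1/3\}\le1-2\mu/(3\alpha).$$
With $b=4(q-t_0)/(3\alpha)$, a second use of Lemma 4.7 gives
$$m_i\le y^\top e^{-bM}y=\int_0^\infty be^{-b\mu}\|E_\mu y\|^2\,d\mu\le\frac2{(b\alpha_{t_0})^2}\le\frac8{q^2}.$$
Since $2\alpha\le\tau$, the last term of (4.5) is at most $8\tau j(2)/q^2\le4\delta\tau j(2)$.

**Step 4: the case $\alpha_{t_0}<3\alpha/4$.** For $\mu_a<\alpha$, every ratio $|\mu_a-\alpha_t|/(\mu_l-\alpha_t)$ is at most $1$. For $t\le t_0$ it is at most $3/5$, because $\alpha_t\le3\mu_l/8$. Thus $\varphi_q(\mu_a)^2\le(3/5)^q\varphi_q(\mu_l)^2$.

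Split $G$ and $M$ after row $l$ into top and bottom blocks. Then $\operatorname{range}(Q_q)$ is the range of $\binom IF$, where
$$F=\varphi_q(M_{\rm bot})\,X\,M_{\rm top}^{-1/2}\varphi_q(M_{\rm top})^{-1},\qquad X=M_{\rm bot}^{1/2}G_{\rm bot}G_{\rm top}^{-1}.$$
Let $F_-$ consist of the rows of $F$ with $\mu_a<\alpha$. Then $\sigma_j(F_-)^2\le z_0\sigma_j(X)^2$ for all $j$, where $z_0=(3/5)^q/\mu_l$. Since $F^\top F\succeq F_-^\top F_-$,
$$\sum_{i\le r}m_i\le\operatorname{tr}\big[F_-(I+F^\top F)^{-1}F_-^\top\big]\le\operatorname{tr}\big[I-(I+z_0X^\top X)^{-1}\big].$$
The right side is nonnegative and does not involve the shifts, so we may bound its expectation without conditioning on the present case. It is concave and increasing in $X^\top X$, and
$$\mathbb E[X^\top X\mid G_{\rm top}]\preceq\Delta^2(G_{\rm top}G_{\rm top}^\top)^{-1}.$$
By Jensen's inequality and Lemma 4.6, its expectation is at most $4l^{2/3}(z_0\Delta^2)^{1/3}$. Now $2\alpha\le\mu_l\le\Delta^2/s$ and $(3/5)^{1/3}\le e^{-1/6}$. So this case contributes at most $4e^{-q/6}(l/s)\Delta^2$ to the expectation of the last term of (4.5).

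Combining Steps 3 and 4 with (4.3), (4.4) and (4.5) proves the lemma. ∎

Lemmas 4.8 and 4.9 also hold when all shifts are zero. The proofs are the same, and Steps 3 and 4 are not needed.

### 4.3. Proof of Theorem 4.1

Since $s\ge r+1$, we have $r/(s-1)\le1$ and $l/s\le2$. For part (a), apply Lemma 4.8 to each $A_{(k)}$ with $\Lambda=1/\rho$. Then $j(\Lambda)=0$, and (2.1) gives the claim.

For part (b), let $\varepsilon_k$ be the squared error after $k$ modes, with $\varepsilon_0=0$. Let $\lambda_i$ and $\mu_i$ be the eigenvalues of $A_{(k)}A_{(k)}^\top$ and $B_kB_k^\top$. As in [12], $B_kB_k^\top\preceq A_{(k)}A_{(k)}^\top$. The difference of the traces is $\varepsilon_{k-1}$. Thus
$$\mu_i\le\lambda_i,\qquad\sum_i(\lambda_i-\mu_i)=\varepsilon_{k-1},\qquad\Delta^2\le\Delta_k^2 .$$
For $i\le r$ we have $\lambda_i\ge\lambda_{r+1}/\rho\ge\tau/\rho$. If $\Lambda\rho\le1/2$, each index counted by $j(\Lambda)$ therefore has $\lambda_i-\mu_i\ge\tau/(2\rho)$. Hence
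$$\tau j(\Lambda)\le2\rho\,\varepsilon_{k-1}. \tag{4.6}$$
Condition on the earlier modes and apply Lemma 4.8 or Lemma 4.9. By (2.1) and (4.6), we obtain a recurrence $\mathbb E\varepsilon_k\le(1+a)\mathbb E\varepsilon_{k-1}+(1+b)\Delta_k^2$, with $a,b$ given below. It implies
$$\mathbb E\varepsilon_d\le(1+a)^{d-1}(1+b)D\le e^{da+b}D .$$
Since $\Psi_q(x)\le1$, it suffices to show that $da+b\le C\Psi_q(x)$. Put $\ell=\log(1/x)\ge\log2$.

*Suppose that $q<12\ell$.* Use Lemma 4.8 with $\Lambda=\max\{2,x^{-1/p}\}$. Then $\Lambda x\le1$, so $\Lambda\rho\le1/2$. We may take $a=2\Lambda\rho$ and $b=8\Lambda^{-2q}$, which gives $da+b\le12x^{1-1/p}$. Since $\ell/p>1/36$, we have $\Psi_q(x)\ge(1-e^{-1/36})x^{1-1/p}$.

*Suppose that $q\ge12\ell$*, so that $q\ge9$. Use Lemma 4.9 with $\delta=\ell/(q-1)$. We may take $a=26\delta\rho$ and $b=9\delta x^2+8e^{-q/6}$. Since $e^{-q/6}\le xe^{-q/12}\le7x\delta$, we get $da+b\le100x\delta$. Finally, $\Psi_q(x)=x(e^{\ell/p}-1)\ge x\ell/p\ge x\delta/3$. ∎

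**Remark 4.10.** For any $s\ge2$ and $2\le\Lambda\le1/(2\rho)$, the same argument gives
$$\mathbb E\|\mathcal A-\widehat{\mathcal A}\|^2\le(1+2\Lambda\rho)^{d-1}\Big(1+\frac{8r}{s-1}\Lambda^{-2q}\Big)D .$$
This covers the choice $s=10$ of [2], as does Theorem 4.2. For such small oversampling the two bounds need not match.

## 5. Worst-case examples

### 5.1. The test tensors

Fix $\eta>0$, to be chosen in Section 5.4, and put $\sigma=1+\eta$. The two parts of Theorem 4.2 differ only in a set of nodes $\mathscr N\subset(0,1]$ and a growth factor $\Gamma$:
$$
\begin{aligned}
&\text{(a)}\quad\mathscr N=\{1\}, &&\Gamma=(1+4\eta)^p;\\
&\text{(b)}\quad\mathscr N=\{\cos(j\pi/p):0\le j\le q\}, &&\Gamma=T_p(1+2\eta).
\end{aligned}
$$
Here $T_p$ is the Chebyshev polynomial. For $r\ge2d$, set
$$g=\lfloor r/(2d)\rfloor,\qquad z=r-(d-1)g,\qquad h=\lceil144\Gamma^2l\rceil,\qquad w=g^{2-d}/\rho,$$
$$\Xi=(\sigma^2-1)\,g\,d(d-1)/8 .$$
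Every mode is indexed by the disjoint union $Z\cup S_1\cup\dots\cup S_d\cup W\cup K$, where
$$|Z|=z,\qquad|S_j|=g,\qquad|W|=h|\mathscr N|,\qquad|K|=g^{d-1}.$$
Write $S^{(k)}=\bigcup_{j\ne k}S_j$, so that $|Z\cup S^{(k)}|=r$. We take $r$ so large that
$$
\begin{gathered}
z^{d-1}-z\ge dg+|W|,\qquad w\le1,\qquad16(q+1)lw\le\eta^2g,\\
8d^2rw\le\Xi,\qquad d(2q+3)e^{-l/2}\le1/10 .
\end{gathered} \tag{5.1}
$$
We have $g\ge r/(4d)$, $z\ge r/2$, $rw\le4d/\rho$ and $h\le435\Gamma^2r$. So (5.1) holds once $r$ exceeds a polynomial in $d,q,1/\rho,\Gamma$ and $1/\eta$.

Let $b_i=\sigma$ for $i\in\bigcup_jS_j$. On $W$, let $b_i$ take each value in $\mathscr N$ exactly $h$ times. By (5.1), we can assign distinct nonconstant words $\omega(i)\in Z^{d-1}$ to these indices. Choose bijections $\iota_j:S_j^{d-1}\to K$. Let $[i,v]_k$ be the coordinate tensor with index $i$ in mode $k$ and the word $v$ in the other modes. For a large number $\gamma$, define
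$$\mathcal A=\mathcal Z+\sum_{k=1}^d\mathcal B_k+\sum_{j=1}^d\mathcal C_j,$$
where
$$\mathcal Z=\gamma\sum_{i\in Z}e_i\circ\dots\circ e_i,\qquad\mathcal B_k=\sum_{i\in S^{(k)}\cup W}b_i\,[i,\omega(i)]_k,\qquad\mathcal C_j=\sqrt w\sum_{v\in S_j^{d-1}}[\iota_j(v),v]_j .$$

The term $\mathcal Z$ forces every accurate method to keep the coordinates in $Z$. The term $\mathcal B_k$ is a difficult matrix problem for mode $k$. The term $\mathcal C_j$ is spread thinly in mode $j$, but it gives the indices in $S_j$ a large gap in every other mode. That gap disappears when mode $j$ is compressed.

Any two nonzero entries of $\mathcal A$ differ in at least two indices. For two entries of the same $\mathcal B_k$ or $\mathcal C_j$, this follows from injectivity. For an entry of $\mathcal Z$ and one of $\mathcal B_k$, it holds because the words are nonconstant. For the remaining pairs it follows from the disjointness of the index sets and $d\ge3$.

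So every column of $A_{(k)}$ has at most one nonzero entry, and $A_{(k)}A_{(k)}^\top$ is diagonal, with the following entries.

| Index $i$ in | $Z$ | $S^{(k)}$ | $W$ | $K$ | $S_k$ |
|---|---|---|---|---|---|
| Entry | at least $\gamma^2$ | $\sigma^2+1/\rho$ | $b_i^2\le1$ | $w\le1$ | $0$ |

For $\gamma^2\ge1/\rho$, the tensor is therefore $\rho$-gapped, with $\sigma_{r+1}(A_{(k)})=1$. Moreover,
$$D=d\sum_{i\in W}b_i^2+\frac{dg}\rho\le C\,dr\Big(|\mathscr N|\Gamma^2+\frac1x\Big),\qquad\|\mathcal A-\mathcal Z\|^2=D+d(d-1)g\sigma^2 . \tag{5.2}$$

Exact T-HOSVD keeps the coordinates $Z\cup S^{(k)}$ in mode $k$. So does exact ST-HOSVD in any order, since the Gram matrices stay diagonal and the entry $\sigma>1$ of $\mathcal B_k$ remains in each row of $S^{(k)}$. Every discarded entry has exactly one discarded index. Both methods therefore have squared error $D$.

**Remark 5.1.** After one exact truncation, the next unfolding has $\sigma_{r+1}^2/\sigma_r^2=1/\sigma^2$. For any $\rho$, this ratio can be made arbitrarily close to $1$. So the comparison of gaps considered in [2, Remark 4.20] fails even for exact truncations and zero shifts.

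Put $R=D+\Xi$, which does not depend on $\gamma$. Below, $o(1)$ and $O(\cdot)$ refer to $\gamma\to\infty$ with all other parameters fixed, uniformly in the choices made by the method. We will use the following observation. Since $\gamma e_i$ is a column of $A_{(k)}$ for $i\in Z$, every orthogonal projector $P$ satisfies
$$\|(I-P)A_{(k)}\|^2\le R\quad\Longrightarrow\quad\|(I-P)e_i\|\le\sqrt R/\gamma\quad\text{for all }i\in Z. \tag{5.3}$$

### 5.2. One stage of a sequential method

Consider a stage of a sequential shifted method in case (a), or of a sequential Krylov method in case (b). Let $J$ be the set of processed modes and $k$ the current mode. Put $\Pi_j=Y_jY_j^\top$ and $S_J=\bigcup_{j\in J}S_j$.

**Lemma 5.2.** *Let $\gamma$ be sufficiently large. Suppose that projecting $\mathcal A$ by $\Pi_j$ in all modes $j\in J$ gives squared error at most $R$. Then, with conditional probability at least $1-(2q+3)e^{-l/2}$, every permitted choice of $Y_k$ satisfies*
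$$\sum_{i\in S_J}\|\Pi_ke_i\|^2\le\tfrac34|J|g .$$

*Proof.* **Step 1: the truncated unfolding.** Let $\Pi$ be the Kronecker product, over the modes $j\ne k$, of $\Pi_j$ for $j\in J$ and of identities otherwise. The matrix $B=A_{(k)}\Pi$ has the same Gram matrix as the unfolding used by the method. By assumption, $\|A_{(k)}(I-\Pi)\|^2\le R$. The assumption also gives $\|(I-\Pi_j)A_{(j)}\|^2\le R$ for $j\in J$. So (5.3) yields $\|(I-\Pi)e_v\|=o(1)$ for every word $v\in Z^{d-1}$.

Let $i\in W\cup S_J$. Column $\omega(i)$ of $A_{(k)}$ is $b_ie_i$, and row $i$ is $b_ie_{\omega(i)}+c_i$. Here $c_i=0$ for $i\in W$, while for $i\in S_j$ the vector $c_i$ is row $i$ of the mode-$k$ unfolding of $\mathcal C_j$. Hence
$$Be_{\omega(i)}=b_ie_i+o(1),\qquad B^\top e_i=b_ie_{\omega(i)}+\Pi c_i+o(1). \tag{5.4}$$
The mode-$j$ Gram matrix of $\mathcal C_j$ is at most $wI$, and $\Pi_j$ has rank at most $(q+1)l$. So for $j\in J$,
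$$\sum_{i\in S_j}\|\Pi c_i\|^2\le\|\mathcal C_j\times_j\Pi_j\|^2\le(q+1)lw\le\eta^2g/16 . \tag{5.5}$$

By (5.4), the orthogonal vectors $(e_i,e_{\omega(i)})$ are approximate eigenvectors of the symmetric matrix $\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$. For $i\in W$ the residual is $o(1)$. Thus, for each node $b\in\mathscr N$, the matrix $B$ has at least $h$ singular values equal to $b+o(1)$. We fix $h$ of them and call them the cluster at $b$. In particular, $\operatorname{rank}(B)\ge l$.

Let $V$ be the span of the left singular vectors of $B$ with singular values in $(1,1+2\eta)=(\sigma-\eta,\sigma+\eta)$. Since $\sigma_{r+1}(B)\le1$, we have $\dim V\le r$. For $i\in S_J$, the component of $(e_i,e_{\omega(i)})$ outside the spectral subspace for this interval has norm at most the residual divided by $\eta$. Therefore
$$\operatorname{dist}(e_i,V)\le\|\Pi c_i\|/\eta+o(1). \tag{5.6}$$

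**Step 2: the computed space is far from $V$.** In the basis of left singular vectors, the sketch is $\operatorname{diag}(\sigma_a(B))\,G$ with $G$ standard Gaussian. Let $G_V$ and $G_b$ be the blocks of rows that belong to $V$ and to the cluster at $b$. By (G2) with $t=\sqrt l$, and since $h\ge144l$, with the stated probability
$$\|G_V\|_2\le3\sqrt l,\qquad\tfrac56\sqrt h\le\sigma_l(G_b)\le\|G_b\|_2\le\tfrac76\sqrt h\quad\text{for all }b\in\mathscr N .$$
Assume that this event occurs. Every $u\in\operatorname{range}(Y_k)$ has coordinates $G(a,:)\,\psi(\sigma_a(B))$, where $\psi:\mathbb R\to\mathbb R^l$ is an odd polynomial of degree at most $p$. We claim that
$$\psi(t)=\sum_{b\in\mathscr N}L_b(t)\psi(b),\qquad\sum_{b\in\mathscr N}\max_{1\le t\le1+2\eta}|L_b(t)|\le\Gamma, \tag{5.7}$$
where the scalar polynomials $L_b$ equal $1$ at $b$, vanish at the other nodes, and have bounded coefficients.

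In case (a), the shifts lie in $[0,1/2]$, because $\sigma_l(B)\le1$. Take $L_1(t)=t\prod_j(t^2-\alpha_j)/(1-\alpha_j)$. For $t\ge1$ we have $0<L_1(t)\le t(2t^2-1)^q\le(2t-1)^p$, which gives (5.7).

In case (b), take the Lagrange basis
$$L_b(t)=\frac tb\prod_{b'\ne b}\frac{t^2-b'^2}{b^2-b'^2}.$$
On $[1,\infty)$, the modulus $|L_b|$ is nondecreasing. For $b=\cos(j\pi/p)$, its sign there is $(-1)^j=T_p(b)$. Since $T_p$ is odd, $\sum_b|L_b(1+2\eta)|=T_p(1+2\eta)$, which again gives (5.7).

Let $m=\max_b\|\psi(b)\|$, attained at $b_*$, and let $P_V$ project onto $V$. By (5.7), $\|P_Vu\|\le3\sqrt l\,\Gamma m$. The coordinates of $u$ on the cluster at $b_*$ form a vector within $o(1)m$ of $G_{b_*}\psi(b_*)$. So $\|u\|\ge\frac12\sqrt h\,m$ for large $\gamma$. Hence
$$\|P_Vu\|\le6\Gamma\sqrt{l/h}\,\|u\|\le\tfrac12\|u\|,$$
that is, $\|\Pi_kP_V\|_2\le1/2$.

**Step 3: summation.** By (5.6), for $i\in S_J$,
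$$\|\Pi_ke_i\|^2\le\Big(\tfrac12+\operatorname{dist}(e_i,V)\Big)^2\le\tfrac12+2\|\Pi c_i\|^2/\eta^2+o(1).$$
By (5.5), the sum over $S_J$ is at most $|J|\,(5g/8+o(1))$. ∎

### 5.3. The error of an arbitrary Tucker approximation

The next lemma shows that directions lost in one mode cannot be compensated by choices in the others.

**Lemma 5.3.** *Let $P_1,\dots,P_d$ be orthogonal projectors of rank at most $r$, and let $P$ denote their joint action on tensors. If $\gamma$ is sufficiently large and $\|\mathcal A-P\mathcal A\|^2\le R$, then*
$$\|\mathcal A-P\mathcal A\|^2\ge D+(\sigma^2-1)\sum_{k=1}^d\sum_{i\in S^{(k)}}\big(1-\|P_ke_i\|^2\big)-\frac\Xi4 .$$

*Proof.* By (5.3), $e_{i'}^\top P_ke_i=O(1/\gamma)$ whenever $i\in Z$ and $i'\ne i$. Put $\mathcal A'=\mathcal A-\mathcal Z$. Each entry of $\mathcal A'$ differs from each entry of $\mathcal Z$ in at least two indices. Thus
$$\langle(I-P)\mathcal Z,\mathcal A'\rangle=-\langle P\mathcal Z,\mathcal A'\rangle=O(\gamma\cdot\gamma^{-2})=o(1).$$
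It follows that $\|\mathcal A-P\mathcal A\|^2\ge\|\mathcal A'\|^2-\|P\mathcal A'\|^2-o(1)$.

Take an entry of $\mathcal B_k$ and an entry of another $\mathcal B_{k'}$ or of some $\mathcal C_j$. In some mode, exactly one of their two indices lies in $Z$. The corresponding cross terms in $\|P\mathcal A'\|^2$ are therefore $o(1)$. Also,
$$\|P\mathcal C_j\|^2\le\|\mathcal C_j\times_jP_j\|^2\le rw,\qquad\|P\mathcal B_k\|^2\le\|\mathcal B_k\times_kP_k\|^2=\sum_{i\in S^{(k)}\cup W}b_i^2\|P_ke_i\|^2 .$$
By (5.3), $\sum_{i\notin Z}\|P_ke_i\|^2\le r-z+o(1)=(d-1)g+o(1)$. Since $b_i\le1$ on $W$, we obtain
$$\|P\mathcal A'\|^2\le d(d-1)g+(\sigma^2-1)\sum_k\sum_{i\in S^{(k)}}\|P_ke_i\|^2+d^2rw+o(1).$$
Subtract this from the value of $\|\mathcal A'\|^2$ in (5.2), and use $d^2rw\le\Xi/8$. ∎

### 5.4. Proof of Theorem 4.2

Fix $\gamma$ large enough for Lemmas 5.2 and 5.3. This choice does not depend on the method. Let $P_k$ project onto the span of the mode-$k$ fibers of the output. Then $P_k$ has rank at most $r$, and $P_k\preceq\Pi_k$. Moreover, $\|\mathcal A-\widehat{\mathcal A}\|\ge\|\mathcal A-P\mathcal A\|$, and the latter is at least the projection error at every stage.

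Call a stage *good* if the hypothesis of Lemma 5.2 fails or its conclusion holds. By (5.1), all stages are good with probability at least $9/10$.

If $\|\mathcal A-P\mathcal A\|^2>R$, the squared error exceeds $D+\Xi$. Otherwise Lemma 5.3 applies, and the hypothesis of Lemma 5.2 holds in every stage. Whatever the order, $|J|$ takes the values $0,1,\dots,d-1$, and $S_J\subset S^{(k)}$. If all stages are good, then
$$\sum_k\sum_{i\in S^{(k)}}\big(1-\|P_ke_i\|^2\big)\ge\frac g4\sum_{m=0}^{d-1}m=\frac{g\,d(d-1)}8 .$$
So the squared error is at least $D+3\Xi/4$ with probability at least $9/10$, and it is always at least $D-\Xi/4$. Its expectation is therefore at least $D+\Xi/2$. By (5.2) and $g\ge r/(4d)$,
$$\frac\Xi D\ge c\,\frac{2\eta+\eta^2}{|\mathscr N|\Gamma^2+1/x}. \tag{5.8}$$

In case (a), choose $\eta$ so that $(1+4\eta)^2=x^{-1/p}$. Then $\Gamma^2=1/x$ and $2\eta+\eta^2\ge(x^{-1/p}-1)/16$. So (5.8) is at least $c\Psi_q(x)$.

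In case (b), choose $1+2\eta=\cosh\vartheta$ with $\vartheta=\frac1{2p}\log(2+\frac1{px})$. Then $\Gamma^2=\cosh^2(p\vartheta)\le2+1/(px)$, so the denominator in (5.8) is at most $2p+2/x$. Also $2\eta+\eta^2\ge\frac14\sinh^2\vartheta$. So (5.8) is at least $c\Phi_q(x)$.

In both cases $\Gamma^2\le2+1/x$ and $\eta\ge c/p^2$. The threshold required by (5.1) is therefore polynomial in $d,q$ and $1/\rho$. ∎

## 6. Conclusions

On $\rho$-gapped tensors, the bound of [2] for shifted ST-HOSVD can be improved to the dimension-free excess $C\Psi_q(d\rho)$, provided that $d\rho\le1/2$ and $s\ge r+1$. For $d\ge3$, $s\le2r$ and sufficiently large rank, it cannot be improved further by more than an absolute constant. Changing the admissible shifts, reordering the modes or delaying the truncation does not help. Block Krylov iteration on the truncated unfoldings does not restore a geometric rate either.

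These are worst-case statements for Gaussian sketches and equal target ranks, and the hard tensor depends on $q$. They do not cover methods that take later factors from the untruncated tensor, which is how T-HOSVD retains its rate. The sharp excess for ranks below $r_0$, for small oversampling, and for sequential Krylov methods with large $q$ remains open.
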